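# Robust Perfect Matchings on Series-Parallel Graphs: NP-Hardness and a Min-Max Regret Algorithm for Constant Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Raschke, Engelhardt and Büsing (INOC 2026) states that min-max regret perfect matching with budgeted uncertainty is solvable in polynomial time on series-parallel graphs, with the budget Γ as part of the input. We show that this statement is false unless **P** = **NP**, so we give no proof of it at full strength. On these graphs, the problem is strongly **NP**-hard, its interval version is **NP**-hard, and the published recurrence fails on three edges. We then give a short proof of a corrected theorem: on series-parallel graphs, the problem is solvable in polynomial time for every constant Γ, and the interval version with integer costs is solvable in pseudopolynomial time. The two-stage problem with budgeted uncertainty, also stated to be polynomial on these graphs, is **NP**-hard already for Γ = 1.

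## KEYWORDS

robust optimisation, perfect matching, min-max regret, budgeted uncertainty, series-parallel graphs, dynamic programming

## 1 INTRODUCTION

The *minimum weight perfect matching problem (MWPM)* asks for a cheapest perfect matching (PM) of a graph. In its robust versions, edges have to be chosen before their costs are known. Raschke, Engelhardt and Büsing [14] study these versions on several graph classes. This work revisits their results for *series-parallel graphs (SPGs)*.

**Uncertainty Sets and Decision Criteria.** We keep the notation of [14]. Subscripts indicate *interval (I)* or *budgeted (B)* uncertainty, and superscripts indicate the *min-max regret (MiMaR)* or *two-stage (TS)* criterion. Theorem 6 of [14] states that the $MWPM_B^{MiMaR}$ is solvable in polynomial time on SPGs. The budget Γ belongs to the input there: Corollary 2 of [14] sets $\Gamma=|E|$ to obtain the same statement for the $MWPM_I^{MiMaR}$. Theorem 7 of [14] makes the same statement for the $MWPM_B^{TS}$.

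**Related Work.** Aissi et al. [1] proved the $MWPM_I^{MiMaR}$ strongly **NP**-hard on bipartite graphs. Under the Unique Games Conjecture, it is also hard to approximate within any constant below 4/3 [13]. Closest to our work, Kasperski and Zieliński [12] showed that the interval min-max regret shortest path problem is **NP**-hard on series-parallel multidigraphs. Our Theorem 1 is the matching counterpart of their result. Its pattern, a chain of two-way choices next to a bypass, is borrowed from the shortest path setting.

Two-stage problems with budgeted uncertainty are **NP**-hard for selection [10] and for representative selection [9, Thm. 19]. The groups of a representative selection instance can be written as bundles of parallel edges, so the latter result already conflicts with [14, Thm. 7] when parallel edges are allowed. Our Theorem 2 treats simple graphs with Γ = 1. As in [10], its reduction leaves the adversary two competing strategies. Goerigk et al. [11] obtain hardness on SPGs with Γ = 1 in a different model, in which both stages are uncertain.

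**Tractable Special Cases.** The $MWPM_I^{MiMaR}$ is polynomial if only logarithmically many intervals are non-degenerate [2]. Min-max regret with budgeted uncertainty is polynomial for multi-representative selection [7]. For interval min-max regret, pseudopolynomial algorithms are known for shortest paths in series-parallel multidigraphs [12], and for PMs in bipartite graphs of bounded treewidth and bounded degree [5]. Our algorithm follows their principle of storing many partial solutions per subgraph.

**Summary of Contributions.** Our aim was a simpler proof of [14, Thm. 6]. We fall short of it because that statement is equivalent to **P** = **NP** (Corollary 1). For SPGs with integer costs, we prove the following instead.

- The recurrence of [14] can return a wrong value (Example 1). This needs no complexity assumption.
- The $MWPM_I^{MiMaR}$, and the $MWPM_B^{TS}$ with Γ = 1, are **NP**-hard (Theorems 1 and 2).
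- The $MWPM_B^{MiMaR}$ with Γ as part of the input is strongly **NP**-hard (Theorem 3).
- The $MWPM_B^{MiMaR}$ is polynomial for constant Γ, and the $MWPM_I^{MiMaR}$ is pseudopolynomial (Theorem 4). The proof uses one rule for both graph compositions and no bi-level programs.

We are not aware of earlier proofs of Theorem 3 or of the constant-budget part of Theorem 4. The only outside results used in the proofs are the **NP**-completeness of Partition and Satisfiability and the efficient construction of SP-trees.

## 2 COMPLEXITY ANALYSIS

### 2.1 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. For a graph $G=(V,E)$, we write $m=|E|$ and $c(X)=\sum_{e\in X}c_e$. Each edge has a *nominal cost* $\underline c_e$ and a *deviation* $\hat c_e$, and we set $\overline c_e=\underline c_e+\hat c_e$. All input numbers are non-negative integers in binary encoding.

**Definition 1** ([3], [8, Ch. 3]). Under *interval uncertainty*, the scenario set is $\mathcal U=\prod_{e\in E}[\underline c_e,\overline c_e]$. Under *budgeted uncertainty* with budget $\Gamma\in[m]_0$, a scenario *raises* a set of at most Γ edges to their costs $\overline c_e$ and leaves all other edges at $\underline c_e$.

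**Definition 2** ([8, Ch. 3]). The *min-max regret problem* asks for a PM $M$ minimising
$$R(M)=\max_{c\in\mathcal U}\ \max_{N\text{ PM}}\ \big(c(M)-c(N)\big).$$
Given first-stage costs $C$, the *two-stage problem* asks for a subset $F$ of some PM minimising
$$C(F)+\max_{c\in\mathcal U}\ \min_{M\supseteq F,\ M\text{ PM}}c(M\setminus F).$$

**Definition 3** ([4, 15]). A single edge is an SPG whose ends are its *terminals*, a source and a target. Two SPGs are composed *in series* by identifying the target of the first with the source of the second, which then ceases to be a terminal. They are composed *in parallel* by identifying their sources and identifying their targets. An *SP-tree* is a binary tree recording how an SPG is built from its edges by these operations.

An SP-tree has $2m-1$ nodes and can be found in polynomial time [4, 15].

We regard interval uncertainty as the case $\Gamma=\infty$ and use a standard description of the regret, cf. [7].

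**Lemma 1.** *Every PM $M$ satisfies $R(M)=\max_{N\text{ PM}}r(M,N)$, where*
$$r(M,N)=\underline c(M)-\underline c(N)+\max\{\hat c(D)\mid D\subseteq M\setminus N,\ |D|\le\Gamma\}.$$
*For intervals, this reads $r(M,N)=\overline c(M\setminus N)-\underline c(N\setminus M)$.*

*Proof.* Exchange the two maxima in Definition 2 and fix $N$. The difference $c(M)-c(N)$ increases with the costs on $M\setminus N$ and with no other cost. Hence it is maximised by raising a best admissible subset of $M\setminus N$ and nothing else. □

### 2.2 A Counterexample to the Recurrence

For each subgraph in the SP-tree, the algorithm of [14] stores numbers $T(S,S',\gamma)$. Such a number is the least partial regret when the solution covers the terminals $S$, the adversary covers the terminals $S'$, and the budget is $\gamma$. The parent node then maximises over the adversary's choices of $S'$ and $\gamma$. However, different entries may be attained by different matchings. The recurrence thus lets the solution react to the adversary.

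**Example 1.** Take parallel edges $e_1,e_2,e_3$ between $s$ and $t$ with cost ranges $[0,3]$, $[2,2]$, $[1,3]$, and let $\Gamma=3$. The three PMs have regrets $3-1$, $2-0$ and $3-0$, so the optimum is 2.

Use the SP-tree that joins $e_1$ and $e_2$ first, and let $S=\{s,t\}$. For $\gamma\ge1$, this subgraph has the entries
$$T(S,S,\gamma)=1\quad(\text{attained only by }e_1),\qquad T(S,\emptyset,\gamma)=2\quad(\text{attained only by }e_2).$$
For $\gamma=0$, both entries are 0. At the root, the recurrence assigns the value $\max\{1,\ 2-\underline c_{e_3}\}=1$ to matching inside this subgraph, and the value 3 to using $e_3$. It returns 1, although no PM has regret 1.

To obtain a simple graph, replace each edge by a path of length three whose first edge inherits the cost range and whose other edges cost 0. Each path has the same table as the edge it replaces.

### 2.3 NP-Hardness Results

The first two reductions start from the **NP**-complete Partition problem [6]. Given positive integers $a_1,\dots,a_n$ with sum $A$, it asks whether $a(I)=\sum_{i\in I}a_i$ equals $A/2$ for some $I\subseteq[n]$.

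Both reductions use the graph $H_n$ of Figure 1. It contains the cycle $u_0v_0u_1v_1\dots u_nv_nu_0$. We call the edges $b_i=u_iv_i$ *bases* and the edges $\ell_i=v_iu_{i+1}$ *links*, where $u_{n+1}=u_0$. For each $i\in[n]$, we complete $b_i$ to a *square* by adding the *sides* $u_ix_i$, $v_iy_i$ and the *top* $h_i=x_iy_i$.

```
             x1--y1      x2--y2             xn--yn
             |    |      |    |             |    |
 u0--v0 ==== u1--v1 ==== u2--v2 === ... === un--vn ==== (u0)
```
*Figure 1: The graph $H_n$. Links are drawn as double lines.*

The graph $H_n$ is simple and has maximum degree three. It is bipartite, with all $u_i,y_i$ in one class. It is an SPG: compose $b_0$, the squares and the links between them in series, and add $\ell_n$ in parallel.

**Lemma 2.** *The PMs of $H_n$ are exactly the following:*

1. *the matching $M^\circ$, consisting of all links and all tops;*
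2. *for each $I\subseteq[n]$, the matching $M_I$, consisting of $b_0$, the base and top of each square $i\in I$, and both sides of each square $i\notin I$.*

*Proof.* The pair $\{u_0,v_0\}$ and each square have an even number of vertices and meet exactly two links. A PM therefore uses both of these links or neither. Going around the cycle, it uses all links or none. In the first case, the tops are forced. In the second case, $b_0$ is forced and each square is matched in one of its two ways. □

**Theorem 1.** *The $MWPM_I^{MiMaR}$ is **NP**-hard on simple bipartite SPGs of maximum degree three.*

*Proof.* For $i\in[n]$, give $b_i$ the interval $[0,3a_i]$ and $u_ix_i$ the interval $[2a_i,2a_i]$. Give $\ell_0$ the interval $[A,2A]$. All other edges of $H_n$ cost 0.

We apply Lemma 1. First, $R(M^\circ)\ge r(M^\circ,M_{[n]})=2A$. Next,
$$r(M_I,M^\circ)=3a(I)+2(A-a(I))-A=A+a(I).$$
In $r(M_I,M_J)$, square $i$ contributes $3a_i-2a_i=a_i$ if $i\in I\setminus J$, contributes $2a_i$ if $i\in J\setminus I$, and contributes 0 otherwise. The maximum over $J$ is attained at $J=[n]\setminus I$ and equals $2A-a(I)$. Thus
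$$R(M_I)=\max\{A+a(I),\ 2A-a(I)\}=\tfrac32A+\big|a(I)-\tfrac12A\big|.$$
By Lemma 2, a PM of regret at most $\frac32A$ exists if and only if the Partition instance is solvable. □

**Theorem 2.** *The $MWPM_B^{TS}$ is **NP**-hard on simple bipartite SPGs of maximum degree three, even for $\Gamma=1$.*

*Proof.* In $H_n$, the tops have first-stage cost 0 and all other edges have first-stage cost $A$. In the second stage, $b_i$ and $h_i$ have nominal cost $a_i$ for $i\in[n]$, while $b_0$ and $\ell_0$ have deviation $A$. All other nominal costs and deviations are 0.

A first-stage solution of value at most $A/2$ contains only tops, so consider $F=\{h_i\mid i\in I\}$. By Lemma 2, the PMs containing $F$ are $M^\circ$ and the $M_J$ with $J\supseteq I$.

- Completing $F$ to $M^\circ$ has nominal cost $A-a(I)$. This completion uses $\ell_0$ but not $b_0$.
- Completing $F$ to $M_J$ has nominal cost $a(J)+a(J\setminus I)$, with minimum $a(I)$. These completions use $b_0$ but not $\ell_0$.

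Hence the best completion costs $a(I)$ if $\ell_0$ is raised, $A-a(I)$ if $b_0$ is raised, and the smaller of the two otherwise. The value of $F$ is $\max\{a(I),A-a(I)\}$, which is at most $A/2$ if and only if $a(I)=A/2$. □

Theorem 1 carries over to the $MWPM_B^{MiMaR}$ by setting $\Gamma=m$. Intermediate budgets make the problem hard even for small costs. In the next reduction, the adversary selects a clause by deciding how to split the budget.

**Theorem 3.** *The $MWPM_B^{MiMaR}$ with Γ as part of the input is strongly **NP**-hard on simple bipartite SPGs.*

*Proof.* We reduce from Satisfiability [6], with $n\ge1$ variables and $K\ge2$ clauses. For a literal $\lambda$, let $\tau_k(\lambda)$ be 1 if $\lambda$ occurs in clause $k$ and 0 otherwise, and let $\tau_0(\lambda)=0$. We view an assignment $\alpha$ as the set of its $n$ true literals. Then $\tau_k(\alpha)=\sum_{\lambda\in\alpha}\tau_k(\lambda)\le n$ counts the true literals in clause $k$. Set $\Gamma=nK$. Nominal costs and deviations not specified below are 0.

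*Variables.* For each variable, take a cycle of length $2K$ and associate its two PMs with the two literals. Number the edges in the PM of $\lambda$ from 1 to $K$, and give edge $k$ the deviation
$$2(K-k)+1+\tau_{k-1}(\lambda)-\tau_k(\lambda).$$
This number lies between $2(K-k)$ and $2(K-k)+2$. So all these deviations lie in $[0,2K]$, and no edge numbered $k+1$ has a larger deviation than any edge numbered $k$. Among the $nK$ edges selected by an assignment $\alpha$, the $nk$ largest deviations are therefore those of the edges numbered $1,\dots,k$. Their sum telescopes to
$$n(2Kk-k^2)-\tau_k(\alpha).\tag{1}$$

*Clauses.* Join two new vertices $s,t$ by internally disjoint paths $P_1,\dots,P_K$, where $P_k$ has $2n(K-k)+1$ edges. The first edge of $P_k$ has nominal cost $n(K^2-k^2)$. Its $n(K-k)$ edges in even positions have deviation $2K$. A PM of this component is determined by the edge covering $s$. Hence there are exactly $K$ of them: $N_k$ takes the odd edges of $P_k$ and the even edges of all other paths.

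*The graph.* Each of the $n+1$ components is a simple bipartite SPG with an even number of vertices. Compose them in series, inserting one new edge between consecutive components. Each new edge is a bridge with an even number of vertices on either side, so it lies in no PM. We obtain a simple bipartite SPG whose PMs are the pairs $(\alpha,N_k)$.

*Regrets.* Let $M=(\alpha,N_K)$, which has nominal cost 0. Cycle edges have nominal cost 0, so in Lemma 1 it suffices to consider $N=(\bar\alpha,N_k)$, where $\bar\alpha$ is the opposite assignment. Apart from an edge of deviation 0, the set $M\setminus N$ consists of the even edges of $P_k$ and the cycle edges of $\alpha$. A best set $D$ takes all $n(K-k)$ of the former and the $nk$ largest of the latter. By (1),
$$r(M,N)=-n(K^2-k^2)+2Kn(K-k)+n(2Kk-k^2)-\tau_k(\alpha)=nK^2-\tau_k(\alpha).$$
Thus $R(\alpha,N_K)=nK^2-\min_{k\in[K]}\tau_k(\alpha)$.

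For $j<K$, comparing $(\alpha,N_j)$ with $(\bar\alpha,N_K)$ and raising the cycle edges of $\alpha$ gives
$$R(\alpha,N_j)\ge n(K^2-j^2)+nK^2-\tau_K(\alpha)\ge nK^2.$$

So a PM of regret at most $nK^2-1$ exists if and only if some assignment has a true literal in every clause. The size of the graph and all numbers are $O(nK^2)$, which gives strong **NP**-hardness. □

### 2.4 Constant Budgets and Intervals

We now prove the corrected form of [14, Thm. 6]. To avoid the error of Example 1, we compare two partial matchings only if they offer the adversary the same gain in every situation. For constant Γ, this leaves polynomially many classes, however large the costs are.

**Theorem 4.** *On SPGs, the following hold.*

*(a) For $\Gamma\ge1$, the $MWPM_B^{MiMaR}$ is solvable with $(m+1)^{O(\Gamma^2)}$ arithmetic operations. It is solvable in polynomial time for every constant $\Gamma\ge0$.*

*(b) The $MWPM_I^{MiMaR}$ with integer costs is solvable in time polynomial in $m$ and $W=\overline c(E)$.*

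*Proof.* Let node $i$ of an SP-tree represent the subgraph $G_i$ with terminal set $\partial_i$. Call a matching of $G_i$ *internal* if it covers all non-terminal vertices of $G_i$. Its *type* is the set of terminals it covers. Let $\gamma$ range over $[\Gamma]_0$ in case (a), and take only the value $\infty$ in case (b). For an internal matching $M$ and $S\subseteq\partial_i$, define
$$p_M(S,\gamma)=\max\{\hat c(D)-\underline c(N)\mid N\text{ internal of type }S,\ D\subseteq M\setminus N,\ |D|\le\gamma\},$$
where $\max\emptyset=-\infty$. The *profile* of $M$ consists of its type and the table $p_M$. At the root, with terminal set $\partial$, the PMs are the internal matchings of type $\partial$, and Lemma 1 gives
$$R(M)=\underline c(M)+p_M(\partial,\Gamma).\tag{2}$$

*There are few profiles.* In case (a), fix $i$ and $S$. For an edge set $D$ of $G_i$, let $g(D)$ be the maximum of $\hat c(D)-\underline c(N)$ over all internal matchings $N$ of type $S$ that avoid $D$. Then
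$$p_M(S,\gamma)=\max\{g(D)\mid D\subseteq M,\ |D|\le\gamma\}.$$
The function $g$ does not depend on $M$, and there are at most $(m+1)^\gamma$ edge sets of size at most $\gamma$. So, as $M$ varies, this entry takes at most $(m+1)^\gamma$ values. With four types and four sets $S$, each node has at most
$$Q=4\prod_{\gamma=0}^{\Gamma}(m+1)^{4\gamma}=4(m+1)^{2\Gamma(\Gamma+1)}$$
profiles. In case (b), each of the four entries is $-\infty$ or an integer in $[-W,W]$, so there are at most $Q=4(2W+2)^4$ profiles.

*Profiles compose.* Let $i$ have children $j$ and $k$. Say that $S_j\subseteq\partial_j$ and $S_k\subseteq\partial_k$ *fit* if they are disjoint and their union contains $(\partial_j\cup\partial_k)\setminus\partial_i$. The graphs $G_j$ and $G_k$ partition the edges of $G_i$ and share only terminals. Hence the internal matchings of $G_i$ are exactly the unions $M_j\cup M_k$ of internal matchings of $G_j$ and $G_k$ whose types $S_j,S_k$ fit. Such a union has type $(S_j\cup S_k)\cap\partial_i$.

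Splitting $N$ and $D$ between the two subgraphs in the same way yields
$$p_{M_j\cup M_k}(S,\gamma)=\max\big(p_{M_j}(S'_j,\gamma_j)+p_{M_k}(S'_k,\gamma_k)\big),\tag{3}$$
where the maximum runs over all fitting $S'_j,S'_k$ with $(S'_j\cup S'_k)\cap\partial_i=S$ and all $\gamma_j+\gamma_k=\gamma$. So the profiles of $M_j$ and $M_k$ determine the profile of their union.

*The algorithm.* We compute a list of internal matchings and their profiles for each node, from the leaves upwards. At a leaf with edge $e$, list $\emptyset$ and $\{e\}$, and read their profiles off the definition. At an inner node, form all unions of two matchings with fitting types, one from each child's list. Compute their profiles by (3), and keep one union of least nominal cost per profile.

We claim that for every internal matching $M$ of $G_i$, the list of $i$ contains a matching with the same profile and no larger nominal cost. This is clear at the leaves. At an inner node, write $M=M_j\cup M_k$ and, by induction, replace both parts by their listed representatives. The types still fit, the profile of the union is unchanged by (3), and the nominal cost does not increase. The algorithm forms this union and keeps it, or keeps one with the same profile that is no more expensive. This proves the claim.

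By the claim and (2), a PM minimising (2) within the root's list is optimal. If that list contains no PM, then $G$ has none. Each node handles at most $Q^2$ unions, which can be grouped by profile through sorting. The number of operations is therefore polynomial in $m$ and $Q$, and all finite costs and table entries have absolute value at most $W$. The two bounds on $Q$ give (a) and (b). □

**Corollary 1.** *On SPGs, the decision versions of the $MWPM_I^{MiMaR}$ and of the $MWPM_B^{MiMaR}$ with Γ as part of the input are **NP**-complete. Each of the two optimisation problems is solvable in polynomial time on SPGs if and only if **P** = **NP**.*

*Proof.* Given one PM $M$, apply (3) to its restrictions along the SP-tree and then use (2). Since $\Gamma\le m$ in the budgeted case, this computes $R(M)$ in polynomial time. So both decision problems are in **NP**, and they are **NP**-hard by Theorems 1 and 3.

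Suppose that **P** = **NP**. Then we can decide in polynomial time whether a given edge set extends to a PM whose regret is at most a given bound. Binary search over $[W]_0$ finds the optimal value, and fixing edges one at a time finds an optimal PM. □

## 3 CONCLUSION

Unless **P** = **NP**, Theorem 6, Corollary 2 and Theorem 7 of [14] do not hold as stated. The first becomes true when Γ is constant, and the second when polynomial time is replaced by pseudopolynomial time. By Theorem 3, the first does not hold even in pseudopolynomial time when Γ is part of the input, again unless **P** = **NP**. Table 1 collects these results. We have not examined the other theorems of [14].

*Table 1: Complexity on SPGs with integer costs. All four cases are stated to be polynomial in [14].*

| criterion | uncertainty | complexity | proof |
|---|---|---|---|
| min-max regret | budgeted, constant Γ | polynomial | Thm. 4(a) |
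| min-max regret | interval | **NP**-hard, pseudopolynomial | Thms. 1, 4(b) |
| min-max regret | budgeted, Γ in the input | strongly **NP**-hard | Thm. 3 |
| two-stage | budgeted | **NP**-hard, even for Γ = 1 | Thm. 2 |

We leave open whether the exponent $O(\Gamma^2)$ in Theorem 4 can be lowered to $O(\Gamma)$.
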